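# Mean Shift Nearly Attains the Bayes Error for Arbitrarily Shaped Clusters in Isotropic Normal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The basins of attraction of the mean shift procedure are compared with the decision regions of the Bayes classifier. The classes are arbitrary compactly supported distributions observed in isotropic normal noise, and the procedure is run on the population with a normal kernel. Let $R$ be the Bayes error after blurring by the kernel. In units of the total blur, let $N$ bound both the number of unit balls needed to cover the classes and the diameter of their union. We prove that, except with probability $R\exp\big(C\sqrt{\log N\,\log(1/R)}\big)$, the path of a random observation never leaves the Bayes region of its own class. The constant is absolute, so the bound does not depend on the dimension or on the shape of the classes. When each class is connected at a specified density level, fusing the modes at that level recovers the classes with the same accuracy, also in the large sample limit. Two limitations are established. The procedure can fail completely when $R<1/N$. If the noise is anisotropic and the kernel is not matched to it, the procedure can fail even when $R\le\exp(-N^{c_0})$.

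**Keywords:** mean shift; clustering; Bayes error; basin of attraction; feature space; high dimension

## 1 Introduction

A clustering procedure is useful only if it returns the groups that generated the data. The mean shift procedure [9, 12] groups the points that climb to the same mode of a density estimate. Comaniciu and Meer [11] proposed it as a general tool for delineating clusters of arbitrary shape. As evidence they reported that, on a bimodal normal distribution, its error is close to that of the Bayes classifier [10]. They also advised checking the metric of the feature space, and warned about spaces of high dimension.

Much of the later theory takes the basins of the true density as the *definition* of the clusters [7], and studies how well they are estimated [2, 3, 6]. Whether the basins agree with the classes behind the data is a separate question. The closest result is due to Azizyan, Chen, Singh and Wasserman [4]. They bound the risk on the high density cores of the basins, and deduce that a mixture of spherical normal densities in $\mathbb R^d$ is clustered correctly when the separation is of order $\sqrt d$. Separation conditions that give one mode per component are obtained and reviewed in [16]. Optimal error exponents are known for Lloyd's algorithm [15] and for spectral clustering [14], in models where each class is a single point plus noise.

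The difficulty in high dimension is easy to describe. The density increases along a mean shift path, so a point that starts above every pass between two classes cannot change class. This is the argument behind the cores of [4]. However, the density at a typical noisy observation can be $e^{-d/2}$ times the density at its source, far below all the passes. Its path may then travel a long way along a curved cluster while the noise is being removed.

We show that these paths nevertheless make about as few mistakes as the Bayes classifier. The main tool is a quantitative form of the smooth trajectory property of the normal kernel [11, Theorem 2]. It allows every path to be compared with a straight one.

In Section 2 the model is defined and the error bound is stated. In Section 3 the fusion of the modes and the role of the metric are examined. Two applications are given in Section 4, and the scope of the results is discussed in Section 5. The proofs are in the Appendix.

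## 2 The Mean Shift Procedure on Noisy Clusters

An observation in $\mathbb R^d$ has a label $I\in\{1,\dots,K\}$, $K\ge2$, and a noise-free position $\theta$. Let $\nu_i(\cdot)=\Pr(I=i,\ \theta\in\cdot)$. Each $\nu_i$ is a nonzero measure with compact support $S_i$, and $S=\bigcup_iS_i$. We observe

$$X=\theta+\sigma Z,\qquad \sigma>0,$$

where $Z$ is standard normal and independent of $(I,\theta)$. The kernel is normal with bandwidth $h>0$. The unit of length is chosen so that

$$\sigma^2+h^2=1 .$$

Write $\varphi_t$ for the normal density with covariance $t^2\,\mathrm{Id}$, and $\varphi=\varphi_1$. The expectation of the kernel density estimate is

$$f=\sum_i f_i,\qquad f_i=\nu_i*\varphi .$$

With $G=\nabla\log f$, the mean shift procedure on the population is

$$y_{j+1}=\frac{\mathrm E[X\varphi_h(y_j-X)]}{\mathrm E[\varphi_h(y_j-X)]}=y_j+h^2G(y_j).\tag{1}$$

### 2.1 Bayes Regions and Size of the Model

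The Bayes error at the resolution of the analysis, and the region in which class $i$ has posterior probability above one half, are

$$R=\int\big(f-\max_if_i\big),\qquad B_i=\{f_i>f-f_i\}.$$

The sets $B_i$ are open and disjoint. For every $i$,

$$\int\min(f_i,\,f-f_i)\le R.\tag{2}$$

We say that the model has *size* $N$ if two conditions hold.

- The supports $S_i$ can be partitioned into Borel *cells*, at most $N$ in total. Each cell of class $i$ lies within distance one of a point of $S_i$, called its *center*.
- The diameter of $S$ is at most $N$.

Thus $N\ge K\ge2$. For example, $K$ curves of length at most $\ell\ge1$ in a region of diameter $\ell$ have size $O(K\ell)$ in every dimension. The classes may touch or overlap, and the measures $\nu_i$ need no regularity.

### 2.2 Smooth Trajectories and Comparison with a Straight Path

Let $q$ be the convolution of $\varphi$ with a nonzero, compactly supported finite measure. The function $\log q(y)+\|y\|^2/2$ is convex. Its gradient $T_q(y)$ is the posterior mean of the noise-free position, and lies in the convex hull of the support; see, e.g., [5]. The tangent inequality reads

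$$q(w)\ \ge\ q(y)\,\frac{\varphi(w-T_q(y))}{\varphi(y-T_q(y))}\qquad\text{for all }w,y.\tag{3}$$

Take $q=f$, so that $T_f(y)=y+G(y)$, and let $y'=y+aG(y)$ with $0\le a\le1$. Then (3) and the monotonicity of $T_f$ give

$$\log f(y')-\log f(y)\ge\tfrac12a(2-a)\|G(y)\|^2,\qquad G(y')^\top G(y)\ge(1-a)\|G(y)\|^2 .\tag{4}$$

The second inequality is the smooth trajectory property, with a rate. It implies $\|G(y')\|\ge(1-a)\|G(y)\|$. A path can therefore never slow down faster than it would on a single normal density.

The sequence (1) is bounded, since $y_{j+1}$ is a convex combination of $y_j$ and $T_f(y_j)$. A bounded sequence converges if an analytic function increases at each step by at least a fixed multiple of the gradient norm times the step length, and the sequence stops when the increase is zero [1]. By (4) this applies to $\log f$, so $y_j$ converges to a stationary point $y_\infty$. For finite data see [20]. The *path* from $y_0$ is the polygon through $y_0,y_1,\dots$ together with $y_\infty$. By (4), $f$ is nondecreasing along it.

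**Lemma 1** *Let $y$ be a point of the path from $x$. There is $r\in[0,1]$, with $r=0$ for $y=y_\infty$, having the following property. Suppose that $\theta,\theta_0\in\mathbb R^d$ and $\eta\ge0$ satisfy*

$$\|x-\theta_0\|\le\|x-\theta\|,\qquad\|x-\theta_0\|^2\le\|G(x)\|^2+\eta .$$

*Put $v=y-\theta_0-r(x-\theta_0)$. Then*

$$\frac{f(y)}{\varphi(y-\theta_0)}\exp\Big(-\frac{\|v\|^2}{2(1-\sigma^2r^2)}\Big)\ \ge\ e^{-\eta/2}\,\frac{f(x)}{\varphi(x-\theta)}\,\frac{\varphi_\sigma(x-\theta)}{\varphi_\sigma(x-\theta_0)} .\tag{5}$$

The vector $v$ is the deviation of the path from the straight path toward $\theta_0$. The lemma says that any deviation is paid for by a gain in density. For a single normal density with mean $\theta=\theta_0$ and $\eta=0$, (5) is an equality. No constant is lost in the exponent, which is essential because the squared norms involved can be of order $d$.

### 2.3 Relation to the Bayes Classifier

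For $0<\varepsilon<1$ define

$$\Psi_N(\varepsilon)=\varepsilon\exp\Big(C\sqrt{\log N\,\log(1/\varepsilon)}\Big),$$

where $C$ is a sufficiently large absolute constant.

**Theorem 1** *Let the model have size $N$, and let $R\le\varepsilon<1$. With probability at least $1-\Psi_N(\varepsilon)$, the path from $X$ is contained in $B_I$, and*

$$f(y_\infty)>28N^4\varepsilon\,\varphi(0).$$

In particular, give each convergence point the label that the Bayes rule assigns to it. The resulting classifier is constant on each basin of attraction, and its error is at most $\Psi_N(R)$. For every $\delta\in(0,1)$,

$$\Psi_N(R)\le N^{C^2/(4\delta)}R^{1-\delta}.$$

The error is therefore at most $R^{1-o(1)}$ when $\log N=o(\log(1/R))$. It is already small when $R$ is below a fixed negative power of $N$.

## 3 Analysis of Feature Spaces

### 3.1 Fusion of the Modes

A cluster of arbitrary shape usually carries several modes. In [11, Sec.3] the candidates are therefore postprocessed, and the valleys between them are examined. We use the classical level set form of this step [8, 13]. Two convergence points are fused when they lie in the same connected component of $\{f>\lambda\}$. The labels play no role in this operation.

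**Theorem 2** *Let the model have size $N$, let $R\le\varepsilon<1$, and put $\lambda=7N^3\varepsilon\,\varphi(0)$. Suppose that each $S_i$ lies in a single connected component of $\{f_i>\lambda\}$.*

*(a) The supports $S_i$ lie in distinct components $\Gamma_i$ of $\{f>\lambda\}$, and $\Pr(y_\infty\notin\Gamma_I)\le\Psi_N(\varepsilon)$.*

*(b) Let $\hat f$ be the normal kernel density estimate with bandwidth $h$ from $n$ independent observations, and run the mean shift procedure on $\hat f$ from each observation. Almost surely, for all large $n$, the supports lie in distinct components $\hat\Gamma_i$ of $\{\hat f>\lambda\}$. Almost surely, the fraction of the observations that do not converge to the component of their own class has upper limit at most $\Psi_N(\varepsilon)$.*

The hypothesis holds, for instance, if each $S_i$ is connected and every unit ball centered on $S_i$ has $\nu_i$-mass at least $12N^3\varepsilon$.

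### 3.2 Size of the Clusters and Metric of the Space

Suppose that the noise has covariance $\Sigma$ and the kernel has bandwidth matrix $H$. Then $R$ denotes the Bayes error under noise of covariance $\Sigma+H$, and the size is measured in the Mahalanobis metric of $\Sigma+H$. If $H$ is proportional to $\Sigma$, a linear change of variables reduces the problem to Section 2. The next theorem shows that neither the dependence on $N$ nor this proportionality can be dropped.

**Theorem 3** *(a) For every even $N\ge2$ there is a model of size $N$ on the line, with two equiprobable classes and $R<1/N$, in which all paths converge to the same point.*

*(b) There is $c_0>0$ such that, for arbitrarily large $N$, there is a model of size $N$ with two equiprobable, finitely supported classes and a positive definite noise covariance $\Sigma$, with the following property. For $H=\mathrm{Id}$ we have $R\le\exp(-N^{c_0})$, yet the path from $X$ converges to the origin with probability at least $0.99$.*

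In both cases every labeling of the basins has error at least $0.49$. By Theorem 1 and part (a), the Bayes error that guarantees success with a matched kernel is polynomial in $1/N$. By part (b), no polynomial is sufficient with a mismatched kernel. The example has growing dimension and widely separated noise scales.

## 4 Applications

### 4.1 Separated Clusters

Suppose that the supports are at mutual distance at least $\Delta\ge1$. Classify $\theta+Z$ by its nearest center. Let $c$ be the center of the cell of $\theta$, and let $c'$ be a center of another class. The rule can prefer $c'$ to $c$ only if

$$2Z^\top(c'-c)\ge\|\theta-c'\|^2-\|\theta-c\|^2 .$$

Since $\|c'-c\|\le\|\theta-c'\|+\|\theta-c\|$, this requires a standard normal variable to be at least $(\Delta-1)/2$. Hence $R\le Ne^{-(\Delta-1)^2/8}$. By Theorem 1, the path leaves $B_I$ with probability at most

$$\exp\Big(-\frac{\Delta^2}{8}+C'\Delta\sqrt{\log N}\Big),$$

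where $C'$ is absolute. For $\Delta\le5\sqrt{\log N}$ the bound is trivial once $C'\ge1$.

The exponent $\Delta^2/8$ is that of the Bayes error for two points at distance $\Delta$. A separation of order $\sqrt{\log N}$ thus suffices for classes of any shape, in place of the order $\sqrt d$ required in [4] for point classes.

### 4.2 Basins of the True Density

Fix a model of size $N$ in units of $\sigma$, and let $h\to0$. The class densities converge in $L^1$, and locally with their derivatives, to those of the observations. So $R$ tends to the true Bayes error $R_0$. On bounded time intervals, the polygons (1) converge to the gradient ascent curves of the logarithm of the true density.

Suppose that such a curve visits a point where its class has posterior probability below one half. Then for all small $h$ the polygon leaves $B_I$. By Fatou's lemma, this event has probability at most $\Psi_N(R_0)$. No decision rule has error below $R_0$.

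## 5 Discussion

Under isotropic normal noise, the basins of attraction respect every partition of the feature space whose Bayes error, at the resolution of the analysis, is polynomially small in the size of the model. The ambient dimension has no effect on this property. The metric can be decisive, which supports the advice given in [11].

Several questions remain open. The results concern the normal kernel. The dimension can still affect the number of observations needed to approximate the population procedure, and Theorem 2(b) gives no rate. Finally, we do not know whether the factor $\exp\big(C\sqrt{\log N\log(1/R)}\big)$ can be replaced by a power of $N$.

## Appendix

### Proof of Lemma 1

First let $y$ lie on the polygon. It is reached from $x$ by finitely many steps $a_lG_l$, $0\le l<j$. Here $G_l$ is the value of $G$ at the start of step $l$, and $0\le a_l\le h^2$. Only the last step may be incomplete. Put

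$$r_l=\prod_{m<l}(1-a_m),\qquad r=r_j,\qquad b_l=a_l(2-a_l),\qquad\kappa=1-\sigma^2r^2>0 .$$

By telescoping,

$$\sum_la_lr_l=1-r,\qquad\sum_lb_lr_l^2=1-r^2.\tag{A.1}$$

Write $\xi=x-\theta_0$, $\xi_*=x-\theta$, $\delta=y-x$ and $M=\log f(y)-\log f(x)$. Then $v=\delta+(1-r)\xi$. Comparing the coefficients of $\|\xi\|^2$, $\xi^\top\delta$ and $\|\delta\|^2$ gives the identity

$$\|\xi+\delta\|^2-\frac{\|\xi\|^2}{\sigma^2}-\frac{\|v\|^2}{\kappa}=-\frac{\|(1-\sigma^2r)\xi-\sigma^2r\delta\|^2}{\sigma^2\kappa}.$$

After taking logarithms, (5) is therefore equivalent to

$$\|(1-\sigma^2r)\xi-\sigma^2r\delta\|^2\le\kappa\big[h^2\|\xi_*\|^2+\sigma^2(2M+\eta)\big].\tag{A.2}$$

Let $g_l=(\|G_l\|^2+r_l^2\eta)^{1/2}$. The two inequalities in (4), together with (A.1), yield

$$\sum_lb_lg_l^2\le2M+\eta,\qquad g_l\ge r_lg_0\ge r_l\|\xi\|.\tag{A.3}$$

The numbers $b_lr_l-a_lr$ are nonnegative. Hence

$$\sum_l(b_lr_l-a_lr)g_l\ge\|\xi\|\big[(1-r^2)-r(1-r)\big]=(1-r)\|\xi\|.\tag{A.4}$$

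We have $1-\sigma^2r=h^2+\sigma^2(1-r)$, $\|\xi\|\le\|\xi_*\|$ and $\|\delta\|\le\sum_la_lg_l$. Using these facts and then (A.4),

$$\begin{aligned}\|(1-\sigma^2r)\xi-\sigma^2r\delta\|&\le h^2\|\xi_*\|+\sigma^2\Big[(1-r)\|\xi\|+r\sum_la_lg_l\Big]\\&\le h^2\|\xi_*\|+\sigma^2\sum_lb_lr_lg_l .\end{aligned}$$

By the Cauchy–Schwarz inequality, the square of the last expression is at most

$$\Big[h^2+\sigma^2\sum_lb_lr_l^2\Big]\Big[h^2\|\xi_*\|^2+\sigma^2\sum_lb_lg_l^2\Big].$$

The first factor equals $\kappa$ by (A.1), so (A.3) gives (A.2).

At $y=y_j$ we have $r=\sigma^{2j}\to0$. The case $y=y_\infty$ follows by continuity. ∎

### Proof of Theorem 1

*If the model has size $N$ and $R\le\varepsilon<1$, then with probability at least $1-\Psi_N(\varepsilon)$ the path stays in $B_I$ and ends at a density above $28N^4\varepsilon\varphi(0)$.*

Put $L=\log(1/\varepsilon)$. If $L<\max(4,\log N)$, then $\Psi_N(\varepsilon)\ge1$ for $C\ge3$. We therefore assume $L\ge\max(4,\log N)$.

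Let $\gamma$ be the standard normal measure. For $0\le s<1$ define

$$P_sF(z)=\mathrm E\,F\big(sz+\sqrt{1-s^2}\,Z\big).$$

For a class $i$ and a point $\theta_0$ in the convex hull of $S$, put

$$F_{i,\theta_0}(z)=\frac{\min(f_i,\,f-f_i)(\theta_0+z)}{\varphi(z)},\qquad F^*_{i,\theta_0}=\sup_{0\le s<1}P_sF_{i,\theta_0}.$$

Three lemmas are needed. The first shows that a point outside $B_i$ forces overlap between the classes. Its proof does not use the assumption on $L$.

**Lemma 2** *If $y\notin B_i$, then for all $z$ and $0\le s<1$,*

$$P_sF_{i,\theta_0}(z)\ge\frac1{6N^2}\,\frac{f_i(y)}{\varphi(y-\theta_0)}\exp\Big(-\frac{\|y-\theta_0-sz\|^2}{2(1-s^2)}\Big).$$

*In particular, $f_i(y)\le6N^2R\,\varphi(0)$ for $y\notin B_i$.*

*Proof.* Put $u=y-\theta_0$, $v=u-sz$ and $\kappa=1-s^2$. Let $t_1=T_{f_i}(y)-\theta_0$ and $t_2=T_{f-f_i}(y)-\theta_0$. Both vectors have norm at most $N$. Since $(f-f_i)(y)\ge f_i(y)$, (3) gives

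$$F_{i,\theta_0}(u+w)\ge\frac{f_i(y)}{\varphi(u)}\exp\min\big(t_1^\top w,\ t_2^\top w\big).$$

We must average this over $w=\sqrt\kappa\,Z-v$. By a change of measure, the average of the exponential factor is

$$e^{-\|v\|^2/(2\kappa)}\ \mathrm E\exp\Big(\sqrt\kappa\,\min\big(t_1^\top Z,\ t_2^\top Z\big)-v^\top Z/\sqrt\kappa\Big).$$

Let $\Omega$ be the event that the projection of $Z$ on the span of $t_1,t_2$ has norm at most $1/N$. On $\Omega$ the first term in the exponent is at least $-1$. The event is symmetric, so $\mathrm E\big[1_\Omega e^{-v^\top Z/\sqrt\kappa}\big]\ge\Pr(\Omega)$. Finally,

$$\Pr(\Omega)\ge1-e^{-1/(2N^2)}\ge\frac{15}{32N^2},$$

and $32e/15<6$. For the last assertion take $s=0$ and use (2). ∎

**Lemma 3** *We have $\int F^*_{i,\theta_0}\,d\gamma\le6(N^2+L)\varepsilon$.*

*Proof.* Write $F=F_{i,\theta_0}$. It is continuous and at most $e^{N\|z\|}$. We use the maximal inequality of Rota and Stein [18, 19],

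$$\|F^*\|_{L^p(\gamma)}\le\frac p{p-1}\|F\|_{L^p(\gamma)},\qquad1<p<\infty .\tag{A.5}$$

We recall its proof. Let $(Z_n)$ be the stationary Markov chain with transition operator $P_q$. Then

$$P_{q^n}F(Z_n)=\mathrm E[F(Z_0)\mid Z_n,Z_{n+1},\dots]$$

is a reverse martingale. Its conditional expectation given $Z_0$ is $P_{q^{2n}}F(Z_0)$. The inequalities of Doob and Jensen give (A.5) for the supremum over $s=q^{2n}$. Now take $q=\exp(-2^{-m})$, let $m\to\infty$, and use continuity in $s$.

By (2), $\|F\|_1\le\varepsilon$. Moreover $F(z)\le f(\theta_0+z)/\varphi(z)$, which is an average of functions $\exp(z^\top t-\|t\|^2/2)$ with $\|t\|\le N$. Hence $\|F\|_2\le e^{N^2/2}$.

Put $\vartheta=1/(N^2+L)$ and $1/p=1-\vartheta/2$. Hölder's inequality gives

$$\|F\|_p\le\varepsilon^{1-\vartheta}e^{\vartheta N^2/2}\le e\,\varepsilon .$$

Since $p/(p-1)=2(N^2+L)$ and $\|F^*\|_1\le\|F^*\|_p$, the lemma follows. ∎

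The last lemma provides a small set of candidates for $\theta_0$. It uses Maurey's sampling argument [17]. For an integer $k\ge1$, let $\mathcal A_k$ be the set of averages of $k$ centers, with repetitions allowed. Thus $|\mathcal A_k|\le N^k$. Let $m$ be the $\nu_I$-mass of the cell containing $\theta$, so that $\mathrm E[1/m]\le N$. Put

$$\eta=59\sqrt L+81L/k .$$

**Lemma 4** *With probability at least $1-4\varepsilon$,*

$$f_I(X)\ge m\,e^{-4\sqrt L}\varphi(X-\theta)\qquad\text{and}\qquad\min_{\bar c\in\mathcal A_k}\|X-\bar c\|^2\le\|G(X)\|^2+\eta.\tag{A.6}$$

*Proof.* Put $U=X-\theta=\sigma Z$. Let $\nu$ be the joint law of label and position. For a labeled position $\theta'$, let $c(\theta')$ be the center of its cell and $e(\theta')=\theta'-c(\theta')$, so that $\|e(\theta')\|\le1$. Let $\bar t$ be the mean of $\theta'-\theta$ over the cell of $\theta$, so that $\|\bar t\|\le2$.

Each of the following statements fails with probability at most $e^{-L}$.

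1. $m\ge e^{-L}/N$.
2. $U^\top\bar t\ge-3\sqrt L$.
3. $U^\top(c-\theta)\le2\sqrt L\,\|c-\theta\|$ for every center $c$.
4. $\int\exp\big(\sqrt L\,U^\top e(\theta')\big)\,d\nu(\theta')\le e^{3L/2}$.

The first holds because there are at most $N$ cells. The second and third follow from the normal tail bound, with $Ne^{-2L}\le e^{-L}$. The fourth follows from Markov's inequality. Assume all four.

Write $t=\theta'-\theta$. Then $\varphi(X-\theta')=\varphi(U)\exp(U^\top t-\|t\|^2/2)$. Jensen's inequality on the cell of $\theta$ gives

$$f_I(X)/\varphi(U)\ge m\,e^{-3\sqrt L-2}\ge m\,e^{-4\sqrt L}.$$

This is the first claim. It also shows that $W=f(X)/\varphi(U)\ge e^{-4L}$.

Consider the probability measure

$$d\pi=W^{-1}\exp\big(U^\top t-\|t\|^2/2\big)\,d\nu .$$

Its mean is $T=T_f(X)=X+G(X)$. Put $V=\mathrm E_\pi\|t\|^2$ and $\bar e=\mathrm E_\pi e(\theta')$. The relative entropy of $\pi$ with respect to $\nu$ is

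$$D=\mathrm E_\pi\big[U^\top t-\|t\|^2/2\big]-\log W\ \ge0 .$$

By statement 3,

$$U^\top t\le U^\top e(\theta')+2\sqrt L\,(\|t\|+1)\le U^\top e(\theta')+\|t\|^2/4+5L .$$

Therefore $D+V/4\le U^\top\bar e+9L$.

Statement 4 and the entropy inequality $\mathrm E_\pi g\le D+\log\int e^g\,d\nu$ give

$$\sqrt L\,U^\top\bar e\le D+3L/2 .$$

In particular $U^\top\bar e\le D/2+L$, and so $D/2+V/4\le10L$. It follows that

$$D\le20L,\qquad V\le40L,\qquad U^\top\bar e\le22\sqrt L .$$

Draw $k$ independent points from $\pi$, and let $\bar c$ be the average of their centers. Its mean is $T-\bar e$. Its total variance is at most $(2V+2)/k\le81L/k$. Also,

$$(X-T)^\top\bar e=U^\top\bar e+(\theta-T)^\top\bar e\le22\sqrt L+\sqrt V\le29\sqrt L .$$

Hence

$$\mathrm E\|X-\bar c\|^2\le\|X-T\|^2+58\sqrt L+1+81L/k\le\|G(X)\|^2+\eta .$$

Some element of $\mathcal A_k$ satisfies the same bound. ∎

We now prove the theorem. Take $k=\lceil\sqrt{L/\log N}\,\rceil$ and put $\Lambda=\exp(\eta/2+4\sqrt L)$. Assume (A.6), and let $\theta_0$ be a point of $\mathcal A_k\cup\{\theta\}$ nearest to $X$. It lies in the convex hull of $S$, and it satisfies the hypotheses of Lemma 1 with $x=X$.

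Suppose that the path leaves $B_I$, and let $y$ be its first point outside this open set. Either $y=X$ or $f_I(y)=f(y)/2$. In both cases

$$f_I(y)\ge\frac{f_I(X)}{2f(X)}\,f(y).$$

Let $r$ be given by Lemma 1. Apply Lemma 2 with $z=(X-\theta_0)/\sigma$ and $s=\sigma r$. Its exponential factor is then exactly the one in (5). Combining Lemma 2, (5) and (A.6), we obtain

$$F^*_{I,\theta_0}\Big(\frac{X-\theta_0}\sigma\Big)\ge\frac m{12N^2\Lambda}\,\frac{\varphi_\sigma(X-\theta)}{\varphi_\sigma(X-\theta_0)} .$$

Thus, whenever (A.6) holds and the path leaves $B_I$,

$$\varphi_\sigma(X-\theta)\le\frac{12N^2\Lambda}m\sum_{\theta_0\in\mathcal A_k\cup\{\theta\}}\varphi_\sigma(X-\theta_0)\,F^*_{I,\theta_0}\Big(\frac{X-\theta_0}\sigma\Big).$$

The left side is the conditional density of $X$ given $(I,\theta)$. Integrate over $X$ using Lemma 3, and then over $(I,\theta)$ using $\mathrm E[1/m]\le N$. The probability of this event is at most

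$$72N^3(N^2+L)(N^k+1)\,\Lambda\,\varepsilon.\tag{A.7}$$

Suppose next that (A.6) holds and $f(y_\infty)\le28N^4\varepsilon\varphi(0)$. For $r=0$ the left side of (5) is $f(y_\infty)/\varphi(0)$. Hence

$$\varphi_\sigma(X-\theta)\le\frac{28N^4\varepsilon\Lambda}m\sum_{\theta_0\in\mathcal A_k\cup\{\theta\}}\varphi_\sigma(X-\theta_0).$$

The same integration bounds the probability of this event by

$$28N^5(N^k+1)\,\Lambda\,\varepsilon.\tag{A.8}$$

Since $L\ge\log N\ge\log2$, each of $\log N$, $\log L$, $\sqrt L$, $L/k$ and $k\log N$ is at most an absolute constant times $\sqrt{L\log N}$. The sum of (A.7), (A.8) and $4\varepsilon$ is therefore at most $\Psi_N(\varepsilon)$. ∎

### Proof of Theorem 2

*Fusion at level $\lambda$ recovers the classes, on the population and in the large sample limit.*

(a) By Lemma 2 and $K\le N$, a point outside all the $B_i$ has $f\le6N^3\varepsilon\varphi(0)$. The $B_i$ are open and disjoint. Hence every connected subset of $\{f>6N^3\varepsilon\varphi(0)\}$ lies in one of them. On $S_i$ we have $f_i>\lambda$, so $S_i\subset B_i$, again by Lemma 2. Thus $\Gamma_i\subset B_i$, and the $\Gamma_i$ are distinct.

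Now let $y\in B_i$ with $f(y)>4N\lambda$. We claim that $y$ is joined to $S_i$ by a polygon on which $f>1.2\lambda$.

For some cell of class $i$, the contribution $q$ of that cell to $f_i$ satisfies $q(y)\ge f(y)/(2N)>2\lambda$. By (3), $q\ge q(y)$ on the segment from $y$ to $T_q(y)$. The point $T_q(y)$ is within distance one of the center of the cell. So (3) also gives $q\ge e^{-1/2}q(y)>1.2\lambda$ on the segment from $T_q(y)$ to that center. This proves the claim, and hence $y\in\Gamma_i$.

Since $4N\lambda=28N^4\varepsilon\varphi(0)$, Theorem 1 gives (a).

(b) By the uniform law of large numbers, $\hat f\to f$ and $\nabla\hat f\to\nabla f$ uniformly, almost surely. Each $S_i$ lies in a compact connected subset of $\{f>\lambda\}$. For large $n$ it therefore lies in a single component $\hat\Gamma_i$ of $\{\hat f>\lambda\}$. Also $\{\hat f>\lambda\}\subset\{f>6N^3\varepsilon\varphi(0)\}$ for large $n$. Hence $\hat\Gamma_i\subset B_i$, and these components are distinct.

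Let $O_{i,j}$ be the open set of starting points whose $j$-th population iterate lies in $B_i\cap\{f>4N\lambda\}$. These sets increase with $j$, because $f$ is nondecreasing along paths. Fix $\delta>0$. By Theorem 1 there are an index $j$ and compact sets $Q_i\subset O_{i,j}$ such that

$$\Pr(X\in Q_I)\ge1-\Psi_N(\varepsilon)-\delta .$$

On $Q_i$ the $j$-th sample iterate converges uniformly to the $j$-th population iterate. For large $n$ it thus lies in $B_i\cap\{f>4N\lambda\}$, and by the claim in part (a) it lies in $\hat\Gamma_i$.

The first inequality of (4), after rescaling, shows that $\hat f$ is nondecreasing along the sample path. The path therefore stays in $\hat\Gamma_i$. Apply the strong law of large numbers to the event $X\in Q_I$, and let $\delta\to0$ along a sequence. ∎

### Proof of Theorem 3

*The procedure can fail at $R<1/N$, and with a mismatched kernel at $R\le\exp(-N^{c_0})$.*

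(a) Let $\theta$ be uniform on $[-N/2,N/2]$, labeled by its sign. The model has size $N$. Classifying by the sign gives

$$R\le\frac2N\int_0^\infty\Pr(Z>t)\,dt<\frac1N .$$

The derivative $f'(y)=[\varphi(y+N/2)-\varphi(y-N/2)]/N$ vanishes only at $0$. All paths therefore converge to $0$.

(b) Put $A=(\Sigma+\mathrm{Id})^{-1}$ and use coordinates in which $\Sigma+\mathrm{Id}$ becomes the identity. In these coordinates the blurred density is again $f=\nu*\varphi$, while

$$X=\theta+(\mathrm{Id}-A)^{1/2}Z,\qquad y_{j+1}=(\mathrm{Id}-A)y_j+A\,T_f(y_j).$$

Every diagonal $A$ with entries in $(0,1)$ arises from a positive definite $\Sigma$.

*The model.* Let $J$ be large and $b=\lceil C_0\log J\rceil$, where $C_0$ is a large absolute constant. A point consists of a scalar $p$ and blocks $x^0,\dots,x^J\in\mathbb R^b$. The matrix $A$ equals $0.99$ on $p$, and $a_l=(2b)^{l-J-1}$ on block $l$.

Class $\pm$ consists of the pieces $(\pm,l)$, $0\le l\le J$, with masses proportional to $e^l$. On piece $(\pm,l)$ we have $p=\pm6l$, block $l$ is uniform on $\{-\frac12,\frac12\}^b$, and the other blocks are zero.

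The model has size $N=2(J+1)2^b$, which is at most a fixed power of $J$. Classifying by the sign of $p$ gives

$$R\le\sum_{l\ge0}e^{l-J}\Pr(Z_1>6l)\le e^{-J}\le\exp(-N^{c_0}).$$

The posterior weight of piece $(\pm,l)$ is proportional to

$$e^l\,W_l\,e^{-(p\mp6l)^2/2},\qquad W_l=\prod_{m=1}^b\cosh(x^l_m/2)\ge1.\tag{B.1}$$

The coordinate of $T_f$ that corresponds to $x^l_m$ is $\frac12\pi_l\tanh(x^l_m/2)$, where $\pi_l\in[0,1]$ is the posterior probability of the two pieces with index $l$. Each step therefore multiplies $x^l_m$ by a factor between $1-a_l$ and $1-3a_l/4$. In particular, all blocks tend to zero.

*The starting point.* With probability at least $0.99$, the following statements hold for $X$.

- $|p|\le6J+1$.
- Every block has squared norm at most $9b$.
- Every block has at least $b/4$ coordinates of modulus at least $1/2$.

Indeed, the noise in $p$ has standard deviation $0.1$. Given $\theta$, the block coordinates are independent and normal, with means of modulus at most $1/2$ and variances in $[\frac12,1]$. Each has modulus at least $1/2$ with probability above $0.47$. A given block thus fails with probability exponentially small in $b$, and a union bound suffices when $C_0$ is large. Assume the three statements.

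Let $t_l=1/(2a_l)$. These times are integers, and they increase as $l$ decreases. At time $t_l$, the coordinates of block $l$ retain at least half of their initial modulus. From that time on, every block $l'>l$ has squared norm at most $9be^{-3b/2}$. Since $\log\cosh(x/2)\le x^2/8$, we obtain

$$W_l\ge\cosh(1/8)^{b/4}\ \text{ at time }t_l,\qquad W_{l'}\le e\ \text{ for }l'>l\text{ at all times }t\ge t_l.\tag{B.2}$$

*The coordinate $p$.* Let $T_p$ be the corresponding coordinate of $T_f$. We show by downward induction on $l$ that

$$|p|\le6l+1\qquad\text{at all times }t>t_l .$$

For $l=J$ this holds at all times, because $|T_p|\le6J$. Let $l<J$ and $t\ge t_l$. Comparing the weight of $(+,l+n)$ with that of $(+,l)$ in (B.1), we get

$$T_p-6l\le\frac1{W_l}\sum_{n\ge1}6n\,\exp\big(1+n+6n(p-6l)-18n^2\big).\tag{B.3}$$

At time $t_l$ the induction hypothesis gives $p-6l\le7$. The sum is then bounded by an absolute constant. By (B.2), the right side of (B.3) is at most $1/2$ when $J$ is large. The next value of $p$ is therefore at most

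$$0.01(6l+7)+0.99\big(6l+\tfrac12\big)\le6l+1 .$$

At later times $p-6l\le1$. The right side of (B.3) is then at most $\sum_n6n\,e^{1+7n-18n^2}<1/2$, so the bound persists. The lower bound on $p$ is symmetric. This completes the induction.

After time $t_0$ we have $|p|\le1$. Pair the pieces $(+,n)$ and $(-,n)$ in (B.1), and use $|\sinh(6np)|\le|p|e^{6n}$. This gives

$$|T_p|\le|p|\sum_{n\ge1}6n\,e^{1+7n-18n^2}\le|p|/2 .$$

Hence $p\to0$, and the path converges to the origin. ∎
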